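# Operator-averaged iterations with nonsummable changes of metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnosel'skiĭ–Mann iteration remains convergent when its relaxation parameters are replaced by positive-definite operators, provided that the relative changes $\eta_k$ of these operators are summable. We show that, in finite dimension, it suffices that the sums $\sum_{k=N}^{N^2}\eta_k$ be bounded. This holds for every nonexpansive operator with a fixed point, and it allows $\eta_k=C/(k\log k)$ for any $C$. For nonincreasing $\eta_k$, the new condition is also necessary. If the fixed point is unique, or if a polynomial error bound holds, one may take $\eta_k=2/(k+1)$, and the constant $2$ is optimal. The convergence results extend to variable-metric forward–backward splitting for monotone inclusions.

## I. Introduction

Regularized inverse problems often lead to convex programs of the form

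$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)+g(x),\tag{1}$$

with $f$ smooth and $g$ nonsmooth. Splitting methods solve (1), and its primal–dual generalizations, by searching for a fixed point of a nonexpansive operator. Their speed depends on how the steps are scaled, so it is natural to use a matrix scaling and to update it as the method runs. In this work we determine how much updating is compatible with convergence. We first fix notation (Subsection I-A), then recall the result that we improve (Subsection I-B), and then describe our contributions (Subsection I-C).

### A. Notation

$\mathcal X$ is a Euclidean space of dimension $n$, $I$ is the identity, and $\succeq$ is the Loewner order on self-adjoint operators. For $W\succ0$, we write $\langle x,y\rangle_W=\langle Wx,y\rangle$ and $\|x\|_W^2=\langle x,x\rangle_W$. The resolvent of a maximally monotone operator $A$ is $J_A=(I+A)^{-1}$. Standard facts on monotone operators can be found in [1].

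Throughout, $R:\mathcal X\to\mathcal X$ is nonexpansive and its fixed-point set $F$, which is closed and convex, is nonempty. We write $d(x)=\operatorname{dist}(x,F)$ and $G=I-R$. Nonexpansiveness of $R$ is equivalent to
$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2\quad\text{for all }x,y.$$
Finally, $\{\eta_k\}_{k\ge0}$ is a nonnegative sequence and $\Pi_k=\prod_{j<k}(1+\eta_j)$.

### B. Background

Simões [2], following [3], studied the *operator-averaged* Krasnosel'skiĭ–Mann (KM) iteration

$$x_{k+1}=x_k+\Lambda_k(Rx_k-x_k),\tag{2}$$

in which the self-adjoint operators $\Lambda_k$ satisfy, for some $\epsilon\in\,]0,1[$ and all $k$,

$$(1-\epsilon)I\succeq\Lambda_k\succeq\epsilon I,\qquad(1+\eta_k)\Lambda_{k+1}\succeq\Lambda_k.\tag{3}$$

The main result of that paper [2, Theorem 1] is that $\{x_k\}$ converges to a point of $F$ if $\sum_k\eta_k<\infty$. Summability forces $\{\Lambda_k\}$ to converge, and relaxing the assumptions on these operators is proposed in [2] as future work.

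### C. Contributions and outline

We replace summability by the condition

$$\sup_{N\ge2}\ \sum_{k=N}^{N^2}\eta_k<\infty,\tag{A}$$

without adding any hypothesis on $R$ (Theorem 1). We prove that (A) is necessary when $\{\eta_k\}$ is nonincreasing or has bounded sums over the windows $[N,2N]$ (Theorem 4). The window $[N,N^2]$ has an informal explanation. Applied to a rotation by an angle $1/N$, the KM iteration needs about $N$ steps to complete a turn, and about $N^2$ steps to damp the motion. Between these two times, the changes of $\Lambda_k$ can convert rotation into drift along $F$.

We also consider the weaker condition

$$\sup_{N\ge1}\ \sum_{k=N}^{2N}\eta_k<\infty\quad\text{and}\quad\Pi_k=O(k^2),\tag{B}$$

which holds for $\eta_k=2/(k+1)$. Under (B), the residual tends to zero for every $R$, and the iterates converge if the fixed point is unique or a polynomial error bound holds (Theorem 2). These statements fail for every constant larger than $2$ (Theorem 5).

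Section II reviews related work. Section III states the convergence results, including versions for general averaged operators and for the forward–backward (FB) method. Section IV presents the counterexamples, and Section V concludes. The proofs are in the Appendix.

## II. Related work

The analysis in [2] rests on the variable-metric quasi-Fejér monotonicity of Combettes and Vũ [4], [5]; see [6] for a related treatment of averaged operators. Summable changes are the standard assumption in this area. They are used for proximal-point methods [7], [8], for FB methods with line searches [9], and in recent work on learned metrics and relaxation parameters [10], [11]. We know of no earlier published theorem that admits nonsummable $\eta_k$ in (3) for all nonexpansive operators.

For minimization problems with the Kurdyka–Łojasiewicz property, the objective function can replace the Fejér inequality, and consecutive metrics need not be close [12]. A general nonexpansive operator has no such objective. Hölder error bounds and semialgebraic data were used in [13] to obtain rates in a fixed metric. The residual rate $o(k^{-1/2})$ is known for scalar relaxation [14].

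Our proofs borrow three further ideas. The first is that convex combinations of approximate fixed points are approximate fixed points [15]. The second comes from length estimates for self-contracted curves [16]–[19], which were applied to algorithms in [20]. Our auxiliary Lemma 3 is an estimate of this kind. Like [18], it uses a finite net of directions, and like [19], it uses an induction on dimension. The third is to define a counterexample along one orbit and extend it by Kirszbraun's theorem, as in [21].

## III. The KM scheme without summability

**Theorem 1.** *Let $\{\Lambda_k\}$ satisfy (3), and suppose that (A) holds. Then every sequence generated by (2) converges to a point of $F$, and $\|x_k-Rx_k\|=o(k^{-1/2})$.*

**Remark 1.** Every summable sequence satisfies (A), and so does $\eta_k=C/(k\log k)$, $k\ge2$. Condition (A) also allows $\Lambda_k$ to be replaced by an arbitrary operator between $\epsilon I$ and $(1-\epsilon)I$ at infinitely many times $t_i\ge2$, as long as $t_{i+1}\ge t_i^{1+\delta}$ for some $\delta>0$. In particular, $\{\Lambda_k\}$ need not converge.

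**Remark 2.** In [2], $R$ is a self-map of a closed convex set $D$. Whenever the iterates stay in $D$, as they must for (2) to be defined, our results apply to $R\circ P_D$, where $P_D$ is the projection onto $D$. Thus Theorem 1 contains [2, Theorem 1].

We say that $R$ has a *polynomial error bound* if there exist $C,p>0$ and $q\ge0$ such that

$$d(x)\le C(1+\|x\|)^q\|x-Rx\|^p\quad\text{for all }x\in\mathcal X.\tag{E}$$

Every semialgebraic $R$ has this property. Indeed, $d$ and $\|G\cdot\|$ are then continuous semialgebraic functions with the same zeros. Hence some power of $d$ equals $\|G\cdot\|$ times a continuous semialgebraic function, and such a function has polynomial growth [22, Theorem 2.6.6 and Proposition 2.6.2]. This covers, for example, the FB operator of the LASSO.

**Theorem 2.** *Let $\{\Lambda_k\}$ satisfy (3), suppose that (B) holds, and let $\{x_k\}$ be generated by (2). Then:*

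1. *For every $\delta>0$, $\|x_k\|=O(k^\delta)$ and $\|x_k-Rx_k\|=O(k^{\delta-1/2})$.*
2. *If $F$ is bounded, then $d(x_k)\to0$.*
3. *If $F$ is a singleton or (E) holds, then $\{x_k\}$ converges to a point of $F$.*

*In cases 2) and 3), $\|x_k-Rx_k\|=o(k^{-1/2})$.*

### A. Averaged operators in variable metrics

The convergence statements need only two features of (2): each step is averaged in its own metric, and its length is comparable to the residual of $R$.

**Theorem 3.** *Let $\epsilon\in\,]0,1[$. Let the self-adjoint operators $W_k$ and the maps $G_k:\mathcal X\to\mathcal X$ satisfy, for all $k,x,y$,*

- *(i) $\epsilon^{-1}I\succeq W_k\succeq\epsilon I$ and $(1+\eta_k)W_k\succeq W_{k+1}$;*
- *(ii) $2\langle G_kx-G_ky,x-y\rangle_{W_k}\ge(1+\epsilon)\|G_kx-G_ky\|_{W_k}^2$;*
- *(iii) $\epsilon\|Gx\|\le\|G_kx\|\le\epsilon^{-1}\|Gx\|$.*

*Let $x_{k+1}=x_k-G_kx_k$.*

1. *If (B) holds, then $\|x_k\|=O(k^\delta)$ for every $\delta>0$. Moreover, $d(x_k)\to0$ if $F$ is bounded, and $\{x_k\}$ converges to a point of $F$ if (E) holds.*
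2. *If (A) holds, then $\{x_k\}$ converges to a point of $F$.*

### B. A variable-metric FB method

**Corollary 1.** *Let $A$ be maximally monotone, let $B$ be $\beta$-cocoercive, and suppose that $A+B$ has a zero. Let $\epsilon,\mu>0$. For each $k$, let $\gamma_k\in[\epsilon,(2\beta-\epsilon)/\mu]$, and let $U_k,\Lambda_k$ be commuting self-adjoint operators with*
$$\mu I\succeq U_k\succeq\epsilon I,\qquad I\succeq\Lambda_k\succeq\epsilon I,\qquad(1+\eta_k)\Lambda_{k+1}U_{k+1}\succeq\Lambda_kU_k.$$
*Consider the iteration*
$$x_{k+1}=x_k+\Lambda_k\big(J_{\gamma_kU_kA}(x_k-\gamma_kU_kBx_k)-x_k\big).$$
*If (A) holds, then $\{x_k\}$ converges to a zero of $A+B$. Condition (B) suffices if the zero is unique or if $R=J_{\beta A}(I-\beta B)$ satisfies (E).*

The choice $A=\partial g$, $B=\nabla f$ gives problem (1). For error-free iterations in finite dimension, the corollary weakens the summability assumption of [2, Theorem 2] and of the FB method of [5].

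## IV. Counterexamples

### A. Necessity of condition (A)

**Theorem 4.** *Suppose that $\{\eta_k\}$ is nonincreasing, or that $\sup_N\sum_{k=N}^{2N}\eta_k<\infty$. If (A) fails, then there exist a nonexpansive $R:\mathbb R^3\to\mathbb R^3$ whose fixed points form a line, a convergent sequence $\{\Lambda_k\}$ satisfying (3) with $\epsilon=1/4$, and a starting point for which the iterates (2) are unbounded.*

For such $\{\eta_k\}$, therefore, (3) guarantees convergence for all $R$ in all finite dimensions if and only if (A) holds. For example, $\eta_k=1/(k(\log k)^a)$ is admissible exactly when $a\ge1$. Theorem 4 also shows that the additional hypothesis in part 3) of Theorem 2 cannot be omitted.

### B. Optimality of the constant 2

**Theorem 5.** *Let $\kappa>2$ and $\eta_k=\kappa/(k+1)$. There exist a nonexpansive $R:\mathbb R^2\to\mathbb R^2$ that has a unique fixed point and satisfies (E), a sequence $\{\Lambda_k\}$ satisfying (3) for some $\epsilon>0$, and a starting point for which $\|x_k\|\to\infty$ and $\|x_k-Rx_k\|\to\infty$.*

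## V. Conclusions

In finite dimension, the operator-averaged KM iteration has two critical rates of change, and neither is summable. The rate $1/(k\log k)$ governs convergence of the iterates for arbitrary nonexpansive operators. The rate $2/k$ governs convergence of the residual, and of the iterates under uniqueness or a polynomial error bound. We have not characterized the admissible sequences outside the classes of Theorem 4, nor treated inexact evaluations of $R$. We also leave open whether the constant $2$ can be increased for a prescribed $\epsilon$, or for semialgebraic $R$.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on iteration indices.

### Preliminary results

In Lemmas 1 and 2 and in the proof of Theorem 3, we assume (i)–(iii) and translate so that $0\in F$. We abbreviate $\|\cdot\|_{W_k}$ and $\langle\cdot,\cdot\rangle_{W_k}$ to $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$, and set $H_k(x)=\langle G_kx,x\rangle_k$. By (iii), $G_k$ vanishes on $F$. Hence (i)–(iii) give
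$$\langle G_kx,x-z\rangle_k\ge c\|Gx\|^2\qquad(z\in F).\tag{4}$$

**Lemma 1.** *For $m\le l$ and every $z\in\mathcal X$,*
$$\|x_l-z\|\le C\sqrt{\Pi_l/\Pi_m}\,\big(\|x_m-z\|+(l-m)\|Gz\|\big).\tag{5}$$
*Moreover,*
$$\sum_{k\ge m}\frac{H_k(x_k)}{\Pi_k}\le C\frac{\|x_m\|^2}{\Pi_m},\qquad\sum_{k\ge m}\frac{\|Gx_k\|^2}{\Pi_k}\le C\frac{d(x_m)^2}{\Pi_m}.\tag{6}$$

*Proof.* Let $T_k=I-G_k$. Expanding the square and using (ii), we get
$$\|T_kx-T_kz\|_k^2\le\|x-z\|_k^2-\epsilon\langle G_kx-G_kz,x-z\rangle_k\le\|x-z\|_k^2.$$
Thus $\|x_{k+1}-z\|_{k+1}\le\sqrt{1+\eta_k}\,(\|x_k-z\|_k+\|G_kz\|_k)$, which yields (5). For $z\in F$, we also get
$$\frac{\|x_{k+1}-z\|_{k+1}^2}{\Pi_{k+1}}\le\frac{\|x_k-z\|_k^2}{\Pi_k}-\epsilon\frac{\langle G_kx_k,x_k-z\rangle_k}{\Pi_k}.$$
Summing with $z=0$ gives the first part of (6). Summing with $z=P_Fx_m$ and using (4) gives the second. ∎

**Lemma 2.** *For each $\delta>0$ there is $C_\delta$ such that $d(x)\le\delta(1+\|x\|)+C_\delta H_k(x)$ for all $k$ and $x$.*

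*Proof.* By (ii), $H_k(tx)\ge tH_k(x)$ for $t\ge1$. Let $K\subset F$ be the recession cone of $F$. If $z_j\in F$ and $\|z_j\|\to\infty$, the cluster points of $z_j/\|z_j\|$ belong to $K$. Hence, for some $r>0$, both compact sets
$$\{x:\|x\|=r,\ \operatorname{dist}(x,K)\ge\delta r\},\qquad\{x:\|x\|\le r,\ d(x)\ge\delta\}$$
are disjoint from $F$. By (4), there is $h>0$ such that $H_k\ge h$ on them for all $k$.

Suppose that $d(x)>\delta(1+\|x\|)$. If $\|x\|>r$, then $rx/\|x\|$ lies in the first set. Otherwise $x$ lies in the second. In both cases $H_k(x)\ge h\|x\|/r\ge h\,d(x)/r$. ∎

**Lemma 3.** *Let $\mathcal V$ be a Euclidean space and $Q\ge1$. Let $y_0,\dots,y_N\in\mathcal V$, and let $f_0,\dots,f_N$ be affine functions with $\|\nabla f_i\|\le1$ and $a_i:=f_i(y_i)>0$. Suppose that*
$$\|y_{i+1}-y_i\|\le Qa_i\quad(i<N),\qquad f_i(y_j)\le0\quad(j\ge i+2).$$
*Then $\sum_ia_i\le C\max_{i,j}f_i(y_j)$, where $C$ depends only on $Q$ and $\dim\mathcal V$.*

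*Proof.* Put $\gamma=1/(3Q)$. Consider finite ordered families $(y_i,f_i,\ell_i)$ with $\ell_i>0$ and $f_i$ affine, $\|\nabla f_i\|\le1$. Write $\ell(J)=\sum_{i\in J}\ell_i$, and let $L$ be the sum of all the $\ell_i$. Call such a family a *$\delta$-chain* if $f_i(y_i)\ge\gamma\ell_i$ for all $i$ and
$$\|y_i-y_j\|\le\ell([i,j]),\qquad f_i(y_j)\le\delta\,\ell([i,j])\qquad(i<j).$$

*Claim.* For $0\le m\le\dim\mathcal V$ there is $\delta_m\in\,]0,1[$, depending only on $m$, $\gamma$, and $\dim\mathcal V$, with the following property. Every $\delta_m$-chain whose gradients lie in an affine subspace of dimension $m$ satisfies $\max_{i,j}f_i(y_j)\ge\delta_mL$.

We first deduce the lemma. Scan the indices in order of decreasing $a_i$, and keep an index unless one of its neighbors has already been kept. No two kept indices are adjacent, and each discarded index $j$ has a kept neighbor $i$ with $a_i\ge a_j$. So the kept indices carry at least a third of $\sum_ia_i$, and consecutive kept indices $i<i'$ satisfy $\|y_{i'}-y_i\|\le Q(2a_i+a_{i'})$. With $\ell_i=3Qa_i$, they form a $0$-chain. The claim with $m=\dim\mathcal V$ gives the lemma.

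We prove the claim by induction. For $m=0$, all the gradients are equal. If the indices are $1,\dots,q$, then
$$f_q(y_1)=\sum_{i\le q}f_i(y_i)-\sum_{i<q}f_i(y_{i+1})\ge(\gamma-2\delta_0)L,\tag{7}$$
so we may take $\delta_0=\gamma/3$.

Let $m\ge1$ and $\rho=\delta_{m-1}/2$. There is $\sigma>0$ such that every nonempty compact convex subset of the unit ball either contains an $m$-dimensional ball of radius $\sigma$, or is within Hausdorff distance $\rho$ of a convex subset of the unit ball of dimension less than $m$. Otherwise, by Blaschke's selection theorem, a sequence of counterexamples with $\sigma\to0$ would converge to a convex set of dimension at least $m$. Its terms would then eventually contain $m$-simplices with inradius bounded below, a contradiction. Set
$$t=\rho/8,\qquad\nu=\big(1+2/(t\sigma)\big)^m,\qquad\delta_m=\rho/(24\nu).$$

Take a $\delta_m$-chain with gradients in an $m$-dimensional affine subspace $\mathcal A$. The intersection of $\mathcal A$ with the unit ball has a $t\sigma$-net $\mathcal N$ with at most $\nu$ points. Call an interval $J$ of indices *fat* if $\operatorname{conv}\{\nabla f_i:i\in J\}$ contains an $m$-dimensional ball of radius $\sigma$, and *thin* otherwise. Singletons are thin.

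*Thin intervals.* If $J$ is thin, we can move each $\nabla f_i$, $i\in J$, by at most $\rho$ into a common affine subspace of dimension $m-1$, keeping $\|\nabla f_i\|\le1$ and keeping the value $f_i(y_i)$. Each $f_i(y_j)$ changes by at most $\rho\|y_i-y_j\|$. Since $\delta_m+\rho\le\delta_{m-1}$, the result is a $\delta_{m-1}$-chain. By the induction hypothesis, the original functions satisfy
$$\max_{i,j\in J}f_i(y_j)\ge(\delta_{m-1}-\rho)\ell(J)=\rho\,\ell(J).\tag{8}$$

*Fat intervals.* Partition the indices from left to right, closing each interval as soon as it becomes fat. A thin remainder may be left. If it carries at least $L/2$, then (8) proves the claim. So assume that the fat intervals carry at least $L/2$.

Each fat interval $J$ of the partition is the union of a thin interval and a singleton. By (8), there are $i,j\in J$ such that the point $z_J=y_j$ satisfies $f_i(z_J)\ge\rho\,\ell(J)/2$. Every convex combination $\bar f$ of the functions indexed by $J$ satisfies $\bar f(z_J)\ge-\ell(J)$. Thus $\phi=(1-t)f_i+t\bar f$ satisfies
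$$\phi(z_J)\ge\rho\,\ell(J)/4.$$
As $\bar f$ varies, $\nabla\phi$ covers a ball of $\mathcal A$ of radius $t\sigma$, contained in the unit ball. We can therefore choose $\phi=\phi_J$ with $\nabla\phi_J\in\mathcal N$.

By the pigeonhole principle, there are fat intervals $J_1<\dots<J_q$ of the partition whose functions $\phi_{J_s}$ share a gradient and for which $\sum_s\ell(J_s)\ge L/(2\nu)$. The chain property gives
$$\phi_{J_s}(z_{J_{s+1}})\le\delta_m\,\ell([\min J_s,\max J_{s+1}]),$$
and each index lies in at most two of these ranges. Telescoping as in (7),
$$\phi_{J_q}(z_{J_1})\ge\frac{\rho L}{8\nu}-2\delta_mL=\delta_mL.$$
Since $\phi_{J_q}$ is a convex combination of the $f_i$, the claim follows. ∎

### Proof of Theorem 3

Condition (A) implies (B), because $2N\le N^2$ for $N\ge2$ and because it gives $\sum_{k<l}\eta_k=O(\log\log l)$. We therefore assume (B) in Steps 1–3. Then $\Pi_{2m}\le C\Pi_m$, and (5) with $z=P_Fx_m$ gives
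$$d(x_l)+\|x_l-x_m\|\le C\,d(x_m)\qquad(m\le l\le2m).\tag{9}$$
By (6), for $m\ge1$,
$$\min_{m\le k<2m}\|Gx_k\|\le C\,d(x_m)/\sqrt m.\tag{10}$$
Put $M_l=1+\max_{k\le l}\|x_k\|$.

*Step 1: $M_l=o(l)$.* By (5), $1+\|x_l\|\le C\sqrt{\Pi_l}$. Suppose that $\|x_l\|\ne o(l)$. Then $\Pi_l\to\infty$ and, since $\Pi_l=O(l^2)$, we have $\limsup_l\|x_l\|/\sqrt{\Pi_l}>0$.

Apply (5) with $z=P_Fx_m$, divide by $\sqrt{\Pi_l}$, and let $l\to\infty$. This gives $d(x_m)\ge c\sqrt{\Pi_m}$ for all $m$. Lemma 2 with a small $\delta$ then gives $H_m(x_m)\ge c\sqrt{\Pi_m}$. By (6), $\sum_m\Pi_m^{-1/2}<\infty$, which contradicts $\Pi_m=O(m^2)$.

*Step 2: $d(x_l)=o(M_l)$.* For $l\ge2$, (6) provides $k$ with $\lceil l/2\rceil\le k<l$ and $H_k(x_k)\le CM_l^2/l$. By (9) and Lemma 2,
$$d(x_l)\le C\,d(x_k)\le C\big(\delta+C_\delta M_l/l\big)M_l$$
for every $\delta>0$, with $C$ independent of $\delta$. The assertion follows from Step 1.

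*Step 3: proof of part 1).* By (9) and Step 2, $M_{2l}\le(1+o(1))M_l$. Hence $M_l=O(l^\delta)$ for every $\delta>0$.

If $F$ is bounded, then $\|x_l\|\le C+o(M_l)$. So $\{M_l\}$ is bounded, and $d(x_l)\to0$ by Step 2.

If (E) holds, apply it at the minimizing index in (10). Since $d(x_m)\le M_m=O(m^\delta)$ for every $\delta>0$, (9) gives $d(x_{2m})=O(m^{-p/4})$. Thus $\sum_id(x_{2^i})<\infty$. By (9), $\{x_k\}$ is a Cauchy sequence, and its limit lies in $F$.

*Step 4: approximate fixed points.* Assume (A) from now on. By Step 3 and (10), there is $m_0\ge2$ such that $\|x_k\|\le k^{1/12}$ for $k\ge m_0$, and such that every interval $[m,2m[$ with $m\ge m_0$ contains an index $k$ with $\|Gx_k\|\le k^{-1/3}$.

Fix $m\ge m_0$; the constants below do not depend on $m$. Let $k_0=m$, and let $k_{i+1}$ be such an index in $[k_i^{16},2k_i^{16}[$. Since $k_{i+1}\le k_i^{32}$, five applications of (A) give $\Pi_{k_{i+1}}\le C\,\Pi_{k_i}$. Define
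$$D_i=\overline{\operatorname{conv}}\big(F\cup\{x_{k_j}:j\ge i+2\}\big),\qquad z_i=P_{D_i}x_{k_i}.$$

We estimate $Gz_i$. Let $w=z_i-\frac14Gz_i=\frac34z_i+\frac14Rz_i$. Since $0\in F\subset D_i$, we have $\|w\|\le\|z_i\|\le\|x_{k_i}\|\le k_i^{1/12}$. Monotonicity of $G$ gives
$$\langle Gw,x-w\rangle\le\langle Gx,x-w\rangle\quad\text{for all }x.$$
The right side vanishes on $F$. At $x=x_{k_j}$ with $j\ge i+2$, it is at most $2k_j^{-1/4}\le2k_{i+1}^{-4}$. The left side is affine in $x$, so it is at most $2k_{i+1}^{-4}$ on all of $D_i$.

On the other hand, $G$ is $2$-Lipschitz, so $\|Gw-Gz_i\|\le\|Gz_i\|/2$ and $\langle Gw,z_i-w\rangle\ge\|Gz_i\|^2/8$. Therefore $\|Gz_i\|\le4k_{i+1}^{-2}$. Now (5) with $z=z_i$ yields
$$\|x_k-x_{k_i}\|\le C\big(\|x_{k_i}-z_i\|+1/k_i\big)\qquad(k_i\le k\le k_{i+1}).\tag{11}$$

*Step 5: proof of part 2).* Let $v_i$ be the unit vector in the direction of $x_{k_i}-z_i$, or $0$ if these points coincide. Then $\langle v_i,x-z_i\rangle\le0$ on $D_i$. In $\mathcal X\times\mathbb R$, define
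$$y_i=(x_{k_i},1/k_i),\qquad f_i(x,t)=\tfrac12\big(\langle v_i,x-z_i\rangle+t-1/k_{i+1}\big).$$
We have $\|\nabla f_i\|\le1$, $f_i(y_j)\le0$ for $j\ge i+2$, and
$$a_i=f_i(y_i)\ge\tfrac14\big(\|x_{k_i}-z_i\|+1/k_i\big).$$
By (11), $\|y_{i+1}-y_i\|\le Ca_i$. Since $F\subset D_i$, we also have $f_i(y_j)\le d(x_{k_j})+1/m$ for all $i,j$.

Given $l\ge m$, choose $N$ with $k_N\le l<k_{N+1}$. By (11) and Lemma 3,
$$\|x_l-x_m\|\le C\sum_{i\le N}a_i\le C_*\Big(\max_{m\le k\le l}d(x_k)+\frac1m\Big),\tag{12}$$
with $C_*$ independent of $l\ge m\ge m_0$.

By Step 2, we can choose $m$ so that $C_*d(x_k)\le M_k/2$ for $k\ge m$. Then (12) gives $M_l\le M_m+M_l/2+C_*$, so $\{M_l\}$ is bounded. Step 2 now gives $d(x_k)\to0$, and (12) shows that $\{x_k\}$ is a Cauchy sequence. Its limit lies in $F$. ∎

### Proof of Theorems 1 and 2

Take $W_k=\Lambda_k^{-1}$ and $G_k=\Lambda_kG$. Conditions (i) and (iii) follow from (3). Condition (ii) follows from
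$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2\ge(1+\epsilon)\|Gx-Gy\|_{\Lambda_k}^2.$$
Theorem 3 thus gives every assertion except the residual rates.

Write $g_k=Gx_k$. Since $\Lambda_kg_k=x_k-x_{k+1}$,
$$\|g_{k+1}\|_{\Lambda_k}^2-\|g_k\|_{\Lambda_k}^2=\|g_{k+1}-g_k\|_{\Lambda_k}^2-2\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\le0.$$
All the eigenvalues of $(1+\eta_k)\Lambda_k^{-1/2}\Lambda_{k+1}\Lambda_k^{-1/2}$ are at least $1$, so the largest is at most their product. Hence
$$\Lambda_{k+1}\preceq(1+\eta_k)^n\frac{\det\Lambda_{k+1}}{\det\Lambda_k}\,\Lambda_k.$$
The determinants telescope, and we obtain $\|g_l\|^2\le C(\Pi_l/\Pi_k)^n\|g_k\|^2$ for $k\le l$. Combining this with (10) for $m=\lfloor l/2\rfloor$ gives
$$\|g_l\|\le C\,d(x_{\lfloor l/2\rfloor})/\sqrt l.$$
This is always $O(l^{\delta-1/2})$, and it is $o(l^{-1/2})$ when $d(x_k)\to0$. ∎

### Proof of Corollary 1

The operator $R=J_{\beta A}(I-\beta B)$ is nonexpansive, and its fixed points are the zeros of $A+B$. Set
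$$E_k=I-J_{\gamma_kU_kA}(I-\gamma_kU_kB),\qquad G_k=\Lambda_kE_k,\qquad W_k=(\Lambda_kU_k)^{-1}.$$
We verify (i)–(iii), with a possibly smaller constant in place of $\epsilon$. Condition (i) is immediate.

The operator $V=(\gamma_kU_k)^{-1}$ lies between $(2\beta-\epsilon)^{-1}I$ and $\epsilon^{-2}I$, and $VE_kx-Bx\in A(x-E_kx)$. Put $e=E_kx-E_ky$ and $b=Bx-By$. Monotonicity of $A$ and cocoercivity of $B$ give
$$\langle e,x-y\rangle_V\ge\|e\|_V^2+\beta\|b\|^2-\langle b,e\rangle\ge\|e\|_V^2-\frac{\|e\|^2}{4\beta}\ge\frac12\Big(1+\frac\epsilon{2\beta}\Big)\|e\|_V^2.$$
By commutation, $\langle\Lambda_ke,x-y\rangle_{W_k}=\gamma_k\langle e,x-y\rangle_V$ and $\|\Lambda_ke\|_{W_k}^2\le\gamma_k\|e\|_V^2$. This proves (ii).

Finally, $Gx/\beta-Bx\in A(x-Gx)$. Monotonicity of $A$ gives
$$\|E_kx\|_V^2+\|Gx\|^2/\beta\le(\|V\|+1/\beta)\,\|E_kx\|\,\|Gx\|,$$
which proves (iii). Theorem 3 applies. ∎

### Proof of Theorem 4

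We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

*Step 1: a reduction.* It suffices to treat any smaller sequence that still violates (A).

If $\{\eta_k\}$ is nonincreasing, then $\min\{\eta_k,1/k\}$ still violates (A). This is clear if $k\eta_k$ is bounded. Otherwise, for each $M$ there are arbitrarily large $l$ with $\eta_l\ge M/l$. Then $\eta_k\ge1/k$ on $[N,l]$, where $N=\lceil l/M\rceil$. For large $l$, this interval lies in $[N,N^2]$, and its harmonic sum tends to $\log M$.

After rescaling, we may thus assume in both cases that $\sum_{k=N}^{2N}\eta_k\le1/2$ for all $N\ge1$.

*Step 2: choice of frequencies.* Given $N$ and $\vartheta$, define
$$w_N=0,\qquad w_{k+1}=(1-\eta_k)w_k+\eta_ke^{\mathrm ik\vartheta},\qquad E(N,\vartheta)=\sum_{k=N}^{N^2}\eta_k\big(1-\langle w_k,e^{\mathrm ik\vartheta}\rangle\big).$$
Then $w_k=\sum_{l=N}^{k-1}c_{kl}e^{\mathrm il\vartheta}$, where $0\le c_{kl}\le\eta_l$ and $\sum_lc_{kl}\le1$. In particular, $|w_k|\le1$.

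The terms with $l>k/2$ have total weight at most $1/2$. The others have $k-l\ge N$, so the mean of $\cos((k-l)\vartheta)$ over $\vartheta\in\,]0,1/(4N)]$ is at most $\sigma=\sup_{t\ge1/4}(\sin t)/t<1$. Hence some $\vartheta$ in this interval satisfies
$$E(N,\vartheta)\ge\frac{1-\sigma}2\sum_{k=N}^{N^2}\eta_k.$$

Since (A) fails, we can choose $N_j$ and $\vartheta_j\in\,]0,1/(4N_j)]$ successively, for $j\ge1$, so that with $r_1=1$, $r_{j+1}=r_j/N_j^2$, and $\Theta_j=\tan\vartheta_j$,
$$N_1\ge16,\qquad N_{j+1}\ge\frac2{\Theta_jr_{j+1}},\qquad E(N_j,\vartheta_j)\ge4+\frac{2^{j+3}}{r_j}.\tag{13}$$
Then $\Theta_j\le1/(2N_j)$, $N_{j+1}\ge4N_j^3$, and $\Theta_{j+1}\le\Theta_j/4$. Put $\theta_j=\Theta_j-\Theta_{j+1}\ge\Theta_j/2$.

*Step 3: a planar monotone operator.* Let $s(r)=\min\{1,\max\{r-1,0\}\}$ and
$$\Phi(u)=\big(3s(|u|)/|u|-\mathrm i\,s(|u|)^2\big)u,\qquad\Phi(0)=0.$$
This map is continuous and vanishes on the unit disc. In the polar frame at radius $r$, the symmetric part of its Jacobian is
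$$\begin{pmatrix}3&-rs\\-rs&3s/r\end{pmatrix}\quad(1<r<2),\qquad\begin{pmatrix}0&0\\0&3/r\end{pmatrix}\quad(r>2).$$
Both matrices are positive semidefinite, since $r^3s\le8<9$ for $1<r<2$. So $\Phi$ is monotone. Define
$$A=\sum_j\theta_jr_{j+1}\Phi(\cdot/r_{j+1})+\partial\psi,\qquad\psi(u)=\sum_j\theta_jr_{j+1}\max\{|u|-r_{j+1},0\}.$$
Both series converge locally uniformly. As the sum of a continuous monotone map and the subdifferential of a finite convex function, $A$ is maximally monotone. Since $\psi(u)=o(|u|)$ at $0$, we have $A0=\{0\}$.

For $|u|=r>0$, every element of $Au$ has the form $(\beta/r-\mathrm i\Theta)u$, with $\beta>0$ and $\Theta\ge0$. From the definition:

- (a) If $r>r_{j+1}$, then $\beta\ge\theta_jr_{j+1}$.
- (b) If $r<r_j$, then $\beta\le4\Theta_jr_{j+1}\le2r_j/N_j^3$ and $\Theta\le\Theta_j$. If moreover $r\ge2r_{j+1}$, then $\Theta=\Theta_j$.

*Step 4: its orbit.* Let $u_0=1$ and $u_{k+1}=J_Au_k$. These points are nonzero, and $u_k=(1+\beta/r-\mathrm i\Theta)u_{k+1}$ with $r=|u_{k+1}|$. Hence
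$$0<\beta\le|u_k|-|u_{k+1}|\le\beta+\Theta^2r/2.$$
By (a) and (13), $|u_{N_j}|\le r_j$ for all $j$. By (b), a step that ends at a modulus below $r_j$ reduces the modulus by at most $r_j/(4N_j^2)$. Consequently,
$$r_j/2\le|u_{k+1}|<r_j\qquad(N_j\le k\le N_j^2).\tag{14}$$
At each of these steps, the argument increases by $\arctan(\Theta_j/(1+\beta/r))$. This differs from $\vartheta_j$ by at most $\Theta_j\beta/r\le2/N_j^4$. So there is $\xi_j\in\mathbb C$ with $|\xi_j|=1$ such that
$$\big|u_{k+1}/|u_{k+1}|-\xi_je^{\mathrm ik\vartheta_j}\big|\le2/N_j^2\qquad(N_j\le k\le N_j^2).\tag{15}$$

*Step 5: drift along the fixed points.* On $\mathbb R^2\times\mathbb R$, set
$$R(u,\zeta)=(2J_Au-u,\ \zeta),\qquad\Lambda_k=\begin{pmatrix}\frac12I&b_k\\b_k^T&\frac12\end{pmatrix}.$$
The map $R$ is nonexpansive, and $F=\{0\}\times\mathbb R$. Let $b_0=0$ and
$$b_{k+1}-b_k=-2^{-j-3}\xi_j(w_{k+1}-w_k)\qquad(N_j\le k\le N_j^2),$$
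where $\{w_k\}$ is the sequence associated with $(N_j,\vartheta_j)$. For all other $k$, let $b_{k+1}=b_k$. Then $\{b_k\}$ converges, $|b_k|\le1/8$, and $\|\Lambda_{k+1}-\Lambda_k\|=|b_{k+1}-b_k|\le\eta_k/4$. This gives (3) with $\epsilon=1/4$.

Started at $(u_0,0)$, iteration (2) produces $x_k=(u_k,\zeta_k)$, with $\zeta_{k+1}=\zeta_k+2\langle b_k,u_{k+1}-u_k\rangle$. Summation by parts gives
$$\zeta_l=2\langle b_l,u_l\rangle-2\sum_{k<l}\langle b_{k+1}-b_k,u_{k+1}\rangle.$$
The first term is bounded. By (13)–(15), the contribution of the $j$-th window to the second term is at least
$$2^{-j-2}\sum_{k=N_j}^{N_j^2}\eta_k|u_{k+1}|\Big(1-\langle w_k,e^{\mathrm ik\vartheta_j}\rangle-\frac4{N_j^2}\Big)\ge2^{-j-2}r_j\Big(\frac{E(N_j,\vartheta_j)}2-2\Big)\ge1.$$
Hence $\zeta_{N_j^2+1}\to\infty$. ∎

### Proof of Theorem 5

We again identify $\mathbb R^2$ with $\mathbb C$.

*Step 1: a rotating metric.* Choose $s\in\,]0,1[$ such that $a=1+s$ satisfies $2a<\kappa$. For small $\omega>0$, the matrix
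$$W=\begin{pmatrix}(\omega-a\omega^2)/a^2&-1/a\\-1/a&2/\omega\end{pmatrix}$$
is positive definite, with determinant $(1-2a\omega)/a^2$. It maps the vector $a+\mathrm i\omega$ to $-\omega^2+\mathrm i$. As $\omega\to0$, the quantity $\kappa_0=\omega\operatorname{tr}W/\sqrt{\det W}$ tends to $2a$. Fix $\omega$ so small that $\kappa_0<\kappa$ and that $q=e^{-\pi s/\omega}$ satisfies
$$q\le\tfrac12\omega^2(1-q)^2.\tag{16}$$

Choose $\mu$ with $\mu W\succeq2I$. Let $W(t)=\mu Q_tWQ_t^T$, where $Q_t$ is the rotation by the angle $\omega\log t$. If $\lambda_1,\lambda_2$ are the eigenvalues of $W$, then those of $W(t)^{-1}W'(t)$ are $\pm(\omega/t)(\lambda_1-\lambda_2)/\sqrt{\lambda_1\lambda_2}$. Thus $W'(t)\preceq(\kappa_0/t)W(t)$ and, for large $t$,
$$W(t+1)\preceq(1+1/t)^{\kappa_0}W(t)\preceq(1+\kappa/t)W(t).$$
For all large $t_0$, the operators $\Lambda_k=W(t_0+k)^{-1}$ therefore satisfy (3) for some $\epsilon>0$.

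*Step 2: the orbit.* For $t\ge t_0$, define
$$x(t)=t^{a+\mathrm i\omega},\qquad g(t)=W(t)\big(x(t)-x(t+1)\big).$$
Then $g(t)=\mu t^{s+\mathrm i\omega}\beta(1/t)$, where $\beta(h)=-W\big[((1+h)^{a+\mathrm i\omega}-1)/h\big]$ is smooth on $[0,1]$ and $\beta(0)=\omega^2-\mathrm i$.

Let $t_0\le t'<t$ and $\rho=t'/t$. Both $|1-\rho^{a+\mathrm i\omega}|$ and $|1-\rho^{s+\mathrm i\omega}|$ are at most $C(1-\rho)$, and $|1/t-1/t'|\le(1-\rho)/t_0$. Hence
$$x(t)-x(t')=t^{a+\mathrm i\omega}(1-\rho^{a+\mathrm i\omega}),\qquad g(t)-g(t')=\mu t^{s+\mathrm i\omega}\big(\beta(0)(1-\rho^{s+\mathrm i\omega})+\Delta\big),$$
where $|\Delta|\le C(1-\rho)/t_0$ and $C$ is independent of $t_0$.

Put $Z=(1-\rho^{s+\mathrm i\omega})(1-\rho^{a-\mathrm i\omega})$ and $\varphi=-\omega\log\rho$. Then
$$\operatorname{Re}Z\ge(1-\rho^s)(1-\rho^a),\qquad\operatorname{Im}Z=(\rho^s-\rho^a)\sin\varphi.$$
If $\varphi\le\pi$, then $\operatorname{Im}Z\ge0$. Otherwise $\rho^a\le\rho^s\le q$, and $\operatorname{Im}Z\ge-q$. By (16), in both cases,
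$$\operatorname{Re}(\beta(0)Z)=\omega^2\operatorname{Re}Z+\operatorname{Im}Z\ge\tfrac12\omega^2(1-\rho^s)(1-\rho^a)\ge\tfrac12\omega^2s(1-\rho)^2.$$
For large $t_0$, it follows that
$$2\langle g(t)-g(t'),x(t)-x(t')\rangle\ge c\,t^{2s+1}(1-\rho)^2\ge|g(t)-g(t')|^2,$$
because $|g(t)-g(t')|^2\le Ct^{2s}(1-\rho)^2$. So the formula $Rx(t)=x(t)-g(t)$ defines a nonexpansive map on the curve.

*Step 3: extension.* For large $t_0$, we have $\langle g(t),x(t)\rangle\ge c\,t^{a+s}$, and hence
$$|Rx(t)|^2\le t^{2a}-2c\,t^{a+s}+Ct^{2s}\le(|x(t)|-1)^2.$$
Thus $R$ remains nonexpansive when we set $R=0$ on the closed unit disc. By Kirszbraun's theorem, it has a nonexpansive extension to $\mathbb R^2$.

The extension satisfies $|Rx|\le\max\{|x|-1,0\}$, so $|Gx|\ge\min\{|x|,1\}$. Therefore $F=\{0\}$ and $d(x)\le(1+|x|)|Gx|$, which is (E). Finally, $x_k=x(t_0+k)$ satisfies (2), while $|x_k|=(t_0+k)^a$ and $|Gx_k|\ge c(t_0+k)^s$. ∎

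## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[2] M. Simões, "Algorithms based on operator-averaged operators," arXiv:2112.03790, 2021.

[3] M. Simões, J. Bioucas-Dias, and L. B. Almeida, "An extension of averaged-operator-based algorithms," in *Proc. EUSIPCO*, 2018, pp. 752–756.

[4] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Anal.*, vol. 78, pp. 17–31, 2013.

[5] P. L. Combettes and B. C. Vũ, "Variable metric forward–backward splitting with applications to monotone inclusions in duality," *Optimization*, vol. 63, pp. 1289–1318, 2014.

[6] L. E. Glaudin, "Variable metric algorithms driven by averaged operators," in *Splitting Algorithms, Modern Operator Theory, and Applications*. Springer, 2019, pp. 227–242.

[7] L. A. Parente, P. A. Lotito, and M. V. Solodov, "A class of inexact variable metric proximal point algorithms," *SIAM J. Optim.*, vol. 19, 2008.

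[8] D. A. Lorenz, J. Marquardt, and E. Naldi, "The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas–Rachford," arXiv:2302.13128, 2023.

[9] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," arXiv:1605.00952, 2016.

[10] Y. Suzuki and S. Ono, "Learning variable metrics for convergent proximal splitting algorithms," arXiv:2610.22204, 2026.

[11] J. Lin, P. J. Goulart, and L. Furieri, "Learning over-relaxation policies for ADMM with convergence guarantees," arXiv:2604.26932, 2026.

[12] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for KL functions," arXiv:1405.1357, 2014.

[13] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823, 2015.

[14] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

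[15] R. E. Bruck, "On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces," *Israel J. Math.*, vol. 38, 1981.

[16] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[17] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," arXiv:1211.3227, 2012.

[18] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," arXiv:1802.09637, 2018.

[19] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," arXiv:1707.04922, 2017.

[20] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201, 2020.

[21] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel J. Math.*, vol. 22, 1975.

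[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
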